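\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\begin{document}

\title{High Dimensional Mean Test under Long Memory\\ and Its Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Wang and Feng (2025) established the asymptotic normality of a studentized $L_2$ statistic for the mean of a $p$-dimensional time series, when all components share one rapidly decaying linear filter and $p=O(n)$. Their test, like other $L_2$ tests for dependent data, needs short memory. With new estimators of the centering and the scale, we prove the same limit for general linear processes that mix any number of unknown memory parameters from an interval in $(-1/2,1/2)$. The test matches the power of the infeasible test that knows the covariance matrix of the sample mean whenever $p=O(n^\gamma)$ and $\gamma$ is below an exponent $\gamma^*$, which we give explicitly by elliptic integrals. This exponent is sharp: above it, every test needs a signal that is larger by a power of $n$. In the model of Hu, Wang and Feng every $\gamma<8$ is allowed, and after fractional integration of unknown order every $\gamma<4$.
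\end{abstract}

\section{Introduction}

Panels of volatilities, trading volumes or hydrological records contain many series, and these series are often strongly persistent. Their autocovariances decay like a power of the lag, and the power differs between components. A basic question about such a panel is whether its mean vector vanishes. It is a delicate one, because a persistent fluctuation resembles a nonzero mean.

For independent observations, the standard tests against dense alternatives are those of \citet{BS} and \citet{CQ}, which rest on the squared norm of the sample mean. \citet{XZW} showed that the law of this norm is in general close to a weighted sum of chi-squares.

For dependent observations, \citet{APR} treated $M$-dependent Gaussian series. \citet{WS} and \citet{ZCQ} deleted the inner products of observations that are close in time. \citet{HWF}, whose Theorems 2.1 and 2.2 are our starting point, obtained a normal limit for $X_t=\mu+\Sigma^{1/2}\sum_{k\ge0}b_kZ_{t-k}$ with scalar coefficients $b_k=o(k^{-5})$, $\sum_kb_k\ne0$, a bounded spectrum of $\Sigma$, and $p=O(n)$. Recent work covers nonstationary short-range dependent series \citep{Zhang}, quadratic change point statistics under exponentially decaying dependence \citep{WZLF}, and white noise plus a fixed number of geometrically mixing factors \citep{WHF}. All these results assume weak temporal dependence. Under long memory there are high-dimensional procedures for covariance and precision matrices \citep{ZKW}, and drift inference for a single mixture of fractional Brownian motions \citep{AM}. We know of no $L_2$ mean test that is valid under long memory in growing dimension.

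This paper gives such a test and determines how large the dimension may be. The series may be an arbitrary linear mixture of components with long memory, short memory or antipersistence, with unknown memory parameters in an interval of length $\Delta$. The power law need only hold up to a relative error of order $h^{-\kappa}$ at time scale $h$. We find an explicit exponent $\gamma^*$ with the following two properties.
\begin{itemize}
\item If $p=O(n^\gamma)$ with $\gamma<\gamma^*$, our statistic is asymptotically equivalent to the one standardized with the true covariance matrix. We give the necessary and sufficient condition for its asymptotic normality, and its power (Theorem \ref{th2}).
\item If $p\ge n^\gamma$ with $\gamma>\gamma^*$, every test loses a power of $n$ in signal strength, even for Gaussian data with independent coordinates (Theorem \ref{th3}).
\end{itemize}
For a single memory parameter, $\gamma^*=2\kappa$, and the parameter need not be known (Theorem \ref{th4}). Heterogeneous memory is much more costly. If the interval starts at a point not exceeding $1/4$ and $0<\Delta<1/4$, then
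\begin{equation}\label{KE}
\lim_{\kappa\to\infty}\gamma^*=\mathsf K(1-4\Delta)-\mathsf E(1-4\Delta),
\end{equation}
where $\mathsf K(k)$ and $\mathsf E(k)$ are the complete elliptic integrals of modulus $k$. At $\Delta=0.05$ this is about $0.72$, so that $p\asymp n$ already lies beyond the critical dimension.

Section 2 presents the test and the theorems. Section 3 verifies the assumptions for concrete models, including that of \citet{HWF}, and Section 4 concludes. The proofs are in the Appendix.

\section{Our Methods}

\subsection{Test statistic}

Let $X_t=\mu+\epsilon_t$, $t=1,\dots,n$, be a second-order stationary series in $\R^p$ with mean $\mu$. The hypotheses are
\[
H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0 .
\]
Write $\bar X_h=h^{-1}\sum_{t\le h}X_t$ and $\Omega_h=h\Var(\bar X_h)$. We use
\[
T_n=n\bar X_n^\top\bar X_n,\qquad \theta_n=\tr(\Omega_n),\qquad \sigma_n^2=2\tr(\Omega_n^2),
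\]
so that $\E T_n=\theta_n+n\|\mu\|^2$. The statistic of \citet{HWF} is $(T_n-n^{-1}\sum_t\|X_t\|^2)/2$. We regard the subtracted term as part of the estimated centering. The main difficulty is to estimate $\theta_n$ with error $o_p(\sigma_n)$, which may require relative accuracy $o(p^{-1/2})$.

\citet{APR} and \citet{HWF} estimate the contribution of the first $M=o(n)$ lags to $\theta_n$, while \citet{WS} and \citet{ZCQ} delete it. Neither device works under long memory. For $p$ independent fractional Gaussian noises with memory parameter $d>0$, we have $\theta_n=pn^{2d}$ and $\sigma_n=\sqrt{2p}\,n^{2d}$, and those lags contribute only $O(pM^{2d})$. The remaining bias is about $\sqrt{p/2}$ standard deviations. We therefore measure the variability of the series at shorter time scales and extrapolate it to the scale $n$.

Several ingredients are borrowed. The measurements are the Haar, or Allan, variances \citep{Allan}. Choosing a linear estimator by a convex program whose dual is a testing problem goes back to \citet{DL}, and \citet{PSW} evaluated such programs with the three-lines theorem. Here the relevant domain is a strip with a slit, and its potential theory produces $\gamma^*$. The comparison with Gaussian innovations follows \citet{Rotar}, \citet{MOO} and \citet{NPR}. The Hurst gap $1/4$, at which $\gamma^*$ vanishes, is known from the equivalence of mixed fractional Brownian motions \citep{Cheridito,vZ}.

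\subsection{Main results}

Fix $-1/2<d_-\le d_+<1/2$, $0<\delta\le\kappa$ and $C_0>0$, and put $\Delta=d_+-d_-$ and $s_\pm=2d_\pm$. All other quantities in the assumptions may change with $n$. We write $\|\cdot\|_2$ and $\nF{\cdot}$ for the spectral and Frobenius norms, and $\preceq$ for the positive semidefinite order. The spectral density matrix $F$ is normalized by $\Cov(X_{t+h},X_t)=(2\pi)^{-1}\int_{-\pi}^\pi F(\lambda)e^{ih\lambda}d\lambda$.

\begin{description}
\item[Assumption 1.] $\epsilon_t=\sum_{k\in\mathbb Z}A_kZ_{t-k}$, where the $A_k$ are $p\times p'$ matrices with $\sum_k\nF{A_k}^2<\infty$. The entries $Z_{t,j}$ are independent, with mean $0$, variance $1$ and $\E Z_{t,j}^4\le C_0$.
\item[Assumption 2.] There are finitely many $d_j\in[d_-,d_+]$, nonzero matrices $G_j\succeq0$ and a number $c_0$ such that, with $\Lambda_x=\sum_jx^{2d_j}G_j$, for $1\le h\le n$ and almost all $|\lambda|\le\pi$,
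\begin{itemize}
\item[(i)] $|\tr\Omega_h-\tr\Lambda_h-c_0/h|\le C_0h^{-\kappa}\tr\Lambda_h$;
\item[(ii)] $\nF{\Omega_h-\Lambda_h}\le C_0h^{-\delta}\nF{\Lambda_h}$;
\item[(iii)] $F(\lambda)\preceq C_0\Lambda_{1/|\lambda|}$.
\end{itemize}
\end{description}

Assumption 2 says that $\Omega_h$ is approximately a mixture of power laws. The number of terms is unrestricted, and $d_j$, $G_j$ and $c_0$ are unknown. Short memory is the case $d_-=d_+=0$, with $\Lambda_x$ equal to the long-run covariance matrix. The term $c_0/h$ is the usual edge effect. Nothing is assumed about the eigenvalues of the $G_j$.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Omega_n$. Let $\mathcal W_n=\sigma_n^{-1}\sum_i\lambda_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard normal.

\begin{Thm}\label{th1}
Under Assumptions 1--2 and $H_0$, for any sequence $p=p_n$, the L\'evy distance between the laws of $(T_n-\theta_n)/\sigma_n$ and $\mathcal W_n$ tends to zero. The limit is $N(0,1)$ if and only if
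\begin{equation}\label{spec}
\|\Omega_n\|_2=o(\nF{\Omega_n}).
\end{equation}
\end{Thm}

We next estimate $\theta_n$ and $\sigma_n^2$. Let $N=\lfloor n/4\rfloor$. For $1\le h\le N$ define
\[
V_{h,t}=\frac1{\sqrt h}\sum_{i=0}^{h-1}(X_{t+i}-X_{t+h+i}),\qquad
D_h=\frac1{n-2h+1}\sum_{t=1}^{n-2h+1}\|V_{h,t}\|^2 .
\]
These do not depend on $\mu$, and $\Var(V_{h,t})=4\Omega_h-2\Omega_{2h}$. A term $h^s$ in $\Omega_h$ thus appears in $\Var(V_{h,t})$ with the factor $\beta(s)=4-2^{1+s}$. For $w\in\R^N$ put
\begin{align*}
\phi_w(s)&=1-\beta(s)\sum_{h=1}^Nw_h(h/n)^s,\\
\cE_n(w)&=\sqrt p\,\Big\{\max_{s_-\le s\le s_+}|\phi_w(s)|+n^{-1-s_-}|\phi_w(-1)|\Big\}\\
&\qquad+\sum_{h=1}^N|w_h|(h/n)^{s_-}\big\{(h/n)^{1/2}+\sqrt p\,h^{-\kappa}\big\},\\
\cE_n'(w)&=\max_{s_-\le s\le s_+}|\phi_w(s)|+\sum_{h=1}^N|w_h|(h/n)^{s_-+1/2}.
\end{align*}
Let $w$ minimize $\cE_n$. Let $v$ minimize $\cE'_n$ among the vectors supported on $h\ge n/\log n$. Both are convex programs that do not involve the data. Our estimators are
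\[
\hat\theta_n=\sum_hw_hD_h,\qquad \hat\sigma_n^2=2\sum_{h,k}v_hv_kS_{h,k},
\]
where
\[
S_{h,k}=\frac1{2N^3}\sum_{\ell,t,t'=1}^N\big(V_{h,t}^\top V_{k,t'}-V_{h,t+\ell}^\top V_{k,t'+\ell}\big)^2 .
\]
By stationarity the differences in $S_{h,k}$ have mean exactly zero. This replaces the approximate independence of distant observations used by \citet{HWF}, which is not available here.

To define the critical exponent, suppose first that $0<\Delta<1/4$. Put
\[
L=\kappa+\tfrac12,\qquad x_0=\max(s_--\tfrac12,0),\qquad x_1=\tfrac12-2\Delta,
\]
so that $0\le x_0<x_1<1/2<L$, and
\[
g(x)=\sin^2\frac{\pi x}{2L},\qquad \varrho(x)=\big[\{g(\tfrac12)-g(x)\}\{g(x_1)-g(x)\}\big]^{-1/2}.
\]
Let $\tau=\int_0^{x_0}g\varrho\,\big/\int_0^{x_0}\varrho$ if $x_0>0$, and $\tau=0$ otherwise. Then
\begin{equation}\label{gstar}
\gamma^*=\frac{2\kappa J}{J+L},\qquad J=\int_{x_0}^{x_1}\{g(x)-\tau\}\varrho(x)\,dx .
\end{equation}
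Set $\gamma^*=2\kappa$ if $\Delta=0$, and $\gamma^*=0$ if $\Delta\ge1/4$. These are the limiting values. Indeed,
\[
J\ge\int_{x_0}^{x_1}\frac{g(x)-g(x_0)}{g(1/2)-g(x)}\,dx\to\infty\quad\text{as }\Delta\to0,
\]
uniformly for $d_-$ in compact subsets of $(-1/2,1/2)$. If $x_0=0$, then $J=O(x_1^2)$ as $\Delta\uparrow1/4$. Also, for $x_0=0$ and $\kappa\to\infty$, $J$ tends to $\int_0^{x_1}x^2\{(1/4-x^2)(x_1^2-x^2)\}^{-1/2}dx$, which gives \eqref{KE}.

\begin{description}
\item[Assumption 3.] $p=O(n^\gamma)$ for some $0<\gamma<\gamma^*$.
\end{description}

\begin{Thm}\label{th2}
Under Assumptions 1--3 there is $\eta>0$ such that, whatever $\mu$,
\begin{equation}\label{cons}
(\hat\theta_n-\theta_n)/\sigma_n=O_p(n^{-\eta}),\qquad \hat\sigma_n^2/\sigma_n^2\xrightarrow{P}1 .
\end{equation}
Under $H_0$, Theorem \ref{th1} holds for $(T_n-\hat\theta_n)/\hat\sigma_n$. In particular,
\[
(T_n-\hat\theta_n)/\hat\sigma_n\xrightarrow{d}N(0,1)\quad\text{if and only if \eqref{spec} holds.}
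\]
Under \eqref{spec}, uniformly in $\mu\in\R^p$,
\[
P\big\{(T_n-\hat\theta_n)/\hat\sigma_n>z_\alpha\big\}=\Phi\big(n\|\mu\|^2/\sigma_n-z_\alpha\big)+o(1),
\]
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.
\end{Thm}

The level $\alpha$ test rejects when $\hat\sigma_n^2>0$ and $(T_n-\hat\theta_n)/\hat\sigma_n>z_\alpha$. Its asymptotic power is that of the test that knows $\Omega_n$. The proof uses $p$ only through $\tr\Lambda_n\le\sqrt p\,\nF{\Lambda_n}$. Hence $p$ may be replaced, in $\cE_n$ and in Assumption 3, by any known upper bound on $\tr^2(\Lambda_n)/\tr(\Lambda_n^2)$.

When $\Omega_n$ is close to $I_p$, the test detects $\mu$ as soon as $n\|\mu\|^2/\sqrt p\to\infty$. Above the critical exponent no test does so.

\begin{Thm}\label{th3}
Let $\gamma>\gamma^*$ and $p\ge n^\gamma$. There are $\eta>0$ and, for all large $n$, two centered Gaussian series $\epsilon^{(0)},\epsilon^{(1)}$ with the following properties. Both satisfy Assumptions 1--2 with $\delta=\kappa$ and with $C_0$ depending only on $d_\pm$. Both have $\Omega_n=\{1+o(1)\}I_p$. For every sequence of tests $\psi_n$,
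\[
\inf_{\mu:\ n\|\mu\|^2\ge n^\eta\sqrt p}\E\,\psi_n(\mu+\epsilon^{(1)})\le\E\,\psi_n(\epsilon^{(0)})+o(1).
\]
\end{Thm}

The weights use the interval $[d_-,d_+]$. When there is a single memory parameter, the interval can be chosen from the data. Fix $\bar d<1/2$ and $\gamma<2\kappa$. Choose $\Delta>0$ so small that every interval of length $\Delta$ centered in $[-\bar d,\bar d\,]$ lies in $(-1/2,1/2)$ and has $\gamma^*>\gamma$. Take a finite grid of centers in $[-\bar d,\bar d\,]$, with mesh at most $\Delta/4$ and containing the end points. Use the interval whose center is nearest to
\[
\hat d=\tfrac12\log_2(D_{2h}/D_h),\qquad h=\lfloor\sqrt n\rfloor .
\]

\begin{Thm}\label{th4}
Suppose that Assumptions 1--2 hold with all $d_j$ equal to an unknown $d\in[-\bar d,\bar d\,]$, and that $p=O(n^\gamma)$ with $\gamma<2\kappa$. Then all conclusions of Theorem \ref{th2} hold with the interval chosen as above.
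\end{Thm}

\section{Examples}

\paragraph{The model of Hu, Wang and Feng.} Let $\epsilon_t=\Sigma^{1/2}\sum_kb_kZ_{t-k}$ with $b_k=O(k^{-5})$ and $\sum_kb_k\ne0$. Then $a_k=\sum_ib_ib_{i+|k|}=O(|k|^{-5})$, and
\[
\Omega_h=\Big\{\sum_ka_k-\frac1h\sum_k|k|a_k+\sum_{|k|\ge h}\Big(\frac{|k|}h-1\Big)a_k\Big\}\Sigma .
\]
The last sum is $O(h^{-4})$. So Assumption 2 holds with $d_\pm=0$, $\Lambda_x=(\sum_kb_k)^2\Sigma$, $\kappa=4$ and $\delta=1$. Theorem \ref{th2} gives the normal limit for $p=O(n^\gamma)$ with any $\gamma<8$, in place of $p=O(n)$. It needs only $\|\Sigma\|_2=o(\nF\Sigma)$, which follows from the spectral assumption of \citet{HWF} as $p\to\infty$. The same calculation covers matrix coefficients with $\|A_k\|_2\le C(1+|k|)^{-1-\kappa}$, $\kappa>1$, if the long-run covariance matrix is bounded below by $cI_p$. There every $\gamma<2\kappa$ is allowed.

\paragraph{Fractionally integrated components.} Let $\epsilon_t=PY_t$, where $P$ is any nonzero $p\times p'$ matrix, with columns $P_j$, and
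\[
Y_{t,j}=(1-\mathsf B)^{-d_j}\sum_{k\ge0}b_{k,j}Z_{t-k,j},\qquad \sum_k(1+k^2)|b_{k,j}|\le C,\qquad\Big|\sum_kb_{k,j}\Big|\ge1/C .
\]
Here $\mathsf B$ is the backshift operator. For related high-dimensional mixtures see \citet{ADOW}. By \citet{Sowell}, the sum of $h\ge1$ consecutive values of $(1-\mathsf B)^{-d}Z_{t,j}$ has variance
\[
q(h)=c(d)\Big\{\frac{\Gamma(h+1+d)}{\Gamma(h-d)}-\frac{\Gamma(1+d)}{\Gamma(-d)}\Big\},\qquad c(d)=\frac{\Gamma(1-2d)}{(1+2d)\Gamma(1+d)\Gamma(1-d)} .
\]
By Stirling's series, $q(h)=c(d)h^{1+2d}+\text{const}+O(h^{2d-1})$. Put $q(0)=0$. Treating $|k|\le h/2$ and $|k|>h/2$ separately gives
\[
|q(|h+k|)+q(|h-k|)-2q(h)|\le C(1+k^2)h^{2d-1}.
\]
After filtering, the variance becomes $\sum_ka_k\{q(|h+k|)-q(|k|)\}$, where $a_k=\sum_ib_{i,j}b_{i+|k|,j}$. It therefore has an expansion of the same form. Hence Assumption 2 holds with $G_j=c(d_j)(\sum_kb_{k,j})^2P_jP_j^\top$, $\kappa=2$ and $\delta=1+2d_-$. In particular, Theorem \ref{th4} covers the model of \citet{HWF} after fractional integration of unknown order, for every $\gamma<4$.

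\section{Conclusion}

The studentized $L_2$ statistic remains asymptotically normal under long memory once its centering and scale are extrapolated across time scales. Up to the dimension $n^{\gamma^*}$ this costs no power, and beyond it a polynomial loss is unavoidable.

The lower bound is a worst-case statement over Assumption 2. The boundary case $\gamma=\gamma^*$ and the exact size of the loss above it are not settled here. We have not studied finite-sample behavior, and the nonlinear short memory processes of \citet{WS} and \citet{WZLF} lie outside Assumption 1.

\appendix

\section{Notations}

The positive constants $C,c,\eta$ depend only on the constants in the assumptions and may change from line to line. Put $s_j=2d_j$ and $e(x)=|x|^{-s_-}+|x|^{-s_+}$. For $1\le h\le n$,
\begin{equation}\label{order}
\Lambda_h\preceq(h/n)^{s_-}\Lambda_n,\qquad\Lambda_1\preceq h^{-s_-}\Lambda_h,\qquad F(\lambda)\preceq C_0e(h\lambda)\Lambda_h .
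\end{equation}
By Assumption 2(ii), $\sigma_n^2\sim2\nF{\Lambda_n}^2$. We often use that $0\preceq A\preceq A'$ implies $\tr(AB)\le\tr(A'B)$ for $B\succeq0$, and hence $\nF A\le\nF{A'}$. With all innovations stacked in one sequence $Z=(Z_i)$, we have $\Var(Z^\top WZ)\le C\nF W^2$.

The complex variables $s$ and $\zeta=x+iy$ are always related by
\[
\zeta=s_-+\tfrac12-s .
\]
For $\Delta<1/4$, the interval $[s_-,s_+]$ corresponds to $I=[x_1,1/2]$. The points $s=1$ and $s=-1$ correspond to $\zeta_0=s_--1/2$ and $\zeta_1=s_-+3/2$. Let $\mathcal S=\{0\le x\le L\}$. We use the maximum principle in the following form: a subharmonic function that is bounded above on a subdomain of $\mathcal S$ is bounded by its supremum on the finite boundary \citep[Section 3.6]{Ransford}.

\section{Important Lemmas}

Lemmas \ref{L1} and \ref{L2} are stated under Assumptions 1--2.

\begin{Lem}\label{L1}
We have $\Omega_h\preceq C\Lambda_h$ for $h\le n$, and $|c_0|\le C\tr\Lambda_1$. For $h\le N$, we have $\Var(V_{h,t})\preceq C\Lambda_h$ and
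\[
\sum_{\ell\in\mathbb Z}\nF{\Cov(V_{h,t},V_{h,t+\ell})}^2\le Ch\nF{\Lambda_h}^2,\qquad\Var(D_h)\le C\,\frac hn\,\nF{\Lambda_h}^2 .
\]
\end{Lem}

\begin{proof}
The filter producing $\sqrt h\,\bar X_h$ has squared gain at most $Ch\min\{1,(h\lambda)^{-2}\}$. Since $\int_\R\min(1,x^{-2})e(x)dx<\infty$, \eqref{order} gives $\Omega_h\preceq C\Lambda_h$. Assumption 2(i) at $h=1$ then bounds $c_0$. Also $\Var(V_{h,t})\preceq4\Omega_h$.

The filter producing $V_{h,t}$ has squared gain
\[
\frac{4\sin^4(h\lambda/2)}{h\sin^2(\lambda/2)}\le Ch\min\{(h\lambda)^2,(h\lambda)^{-2}\}.
\]
By Parseval's identity, the sum over $\ell$ is at most $Ch\nF{\Lambda_h}^2\int_\R\min(x^4,x^{-4})e(x)^2dx$, and this integral is finite. Finally, $(n-2h+1)D_h=Z^\top WZ$, where $\nF W$ equals the Frobenius norm of the covariance matrix of the stacked $V_{h,t}$. This gives the last bound.
\end{proof}

Call a vector \emph{coarse} if it is $\sqrt n\,\bar\epsilon_n$, or $V_{h,t}$ with $h\ge n/\log n$. For coarse $Y,Y'$ write, with $W$ symmetric,
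\[
Q=\frac{Y^\top Y'-\E Y^\top Y'}{\nF{\Lambda_n}}=Z^\top WZ-\tr W,\qquad Q^\circ=\sum_{i\ne k}W_{ik}Z_iZ_k .
\]
A superscript $G$ means that the innovations are replaced by standard normal variables.

\begin{Lem}\label{L2}
The following bounds hold uniformly over such forms.
\begin{itemize}
\item[(a)] $\|Q^\circ\|_{L^4}\le C\log n$, and $\|Q-Q^\circ\|_{L^2}+\|Q^G-Q^{\circ G}\|_{L^4}\le Cn^{-c}$.
\item[(b)] $|\E f(Q^\circ)-\E f(Q^{\circ G})|\le Cn^{-c}$ if $f\in C^3(\R)$ and $|f'''(x)|\le1+|x|$.
\item[(c)] $|\E Q_1^\circ Q_2^\circ Q_3^\circ Q_4^\circ-\E Q_1^{\circ G}Q_2^{\circ G}Q_3^{\circ G}Q_4^{\circ G}|\le Cn^{-c}$.
\end{itemize}
\end{Lem}

\begin{proof}
Write $Y=\sum_uC_uZ_u$, and let $h$ be its scale, with $h=n$ for $\sqrt n\,\bar\epsilon_n$. We bound the individual coefficients as in \citet[Theorem 18.6.5]{IL}. For $z\in\R^p$ put $c_u=C_u^\top z$. By telescoping,
\[
\max_u\|c_u\|^2\le2\Big(\sum_u\|c_u\|^2\Big)^{1/2}\Big(\sum_u\|c_u-c_{u-1}\|^2\Big)^{1/2}.
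\]
The first sum is at most $Cz^\top\Lambda_hz$. The second is the variance of the change in $z^\top Y$ under a unit time shift. This change is $h^{-1/2}$ times a sum of at most four terms $\pm z^\top\epsilon_t$, so its variance is at most $Ch^{-1}z^\top\Lambda_1z\le Ch^{-1-s_-}z^\top\Lambda_hz$. Since $s_->-1$ and $\Lambda_h\preceq(\log n)\Lambda_n$, we obtain
\[
C_uC_u^\top\preceq Cn^{-c}\Lambda_n,\qquad\sum_uC_uC_u^\top\preceq C(\log n)\Lambda_n .
\]
The same holds for the coefficients $C'_u$ of $Y'$. Now $W\nF{\Lambda_n}$ is the symmetric part of the block matrix $(C_u^\top C'_{u'})_{u,u'}$, and $\nF{C_u^\top C'_{u'}}^2=\tr(C_uC_u^\top C'_{u'}C_{u'}'^\top)$. Summing over all blocks, over one block row or column, and over the block diagonal, we get
\begin{equation}\label{infl}
\nF W\le C\log n,\qquad\max_i\sum_kW_{ik}^2\le Cn^{-c},\qquad\sum_iW_{ii}^2\le Cn^{-c}.
\end{equation}

Martingale differences $m_i$ satisfy $\|\sum_i m_i\|_{L^4}^2\le C\sum_i\|m_i\|_{L^4}^2$, by the inequalities of Burkholder and Minkowski. Applied once or twice, this bounds the $L^4$ norm of a linear form, or of an off-diagonal quadratic form, by $C$ times the Euclidean norm of its coefficients. Together with \eqref{infl} this proves (a). It also allows us to assume that there are finitely many variables.

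For (b), replace the $Z_i$ by normal variables one at a time. At step $i$ the form is $U_i+Z_iU_i'$, with $(U_i,U'_i)$ independent of $Z_i$. Expand $f$ about $U_i$. The terms of order at most two have the same expectation before and after the replacement. The remainders have expectation at most $C\|U_i'\|_{L^4}^3(1+\|U_i\|_{L^4}+\|U_i'\|_{L^4})$. Their sum is at most
\[
C(1+\nF W)\nF W^2\max_i\Big(\sum_kW_{ik}^2\Big)^{1/2}\le Cn^{-c}.
\]
This argument uses only \eqref{infl}, so it applies to $Q_1^\circ\pm Q_2^\circ\pm Q_3^\circ\pm Q_4^\circ$. Taking $f(x)=x^4/24$ and polarizing gives (c).
\end{proof}

\begin{Lem}\label{L3}
Let $(Y_a)$ and $(Y'_a)$ be finite families of centered, jointly Gaussian vectors in $\R^p$. Suppose that each family has covariance matrix $\preceq R\otimes\Lambda$, where $R,\Lambda\succeq0$. For real numbers $\alpha_a$ put $M=\sum_a\alpha_a\E Y_aY_a'^\top$, $\rho=\nF{R^{1/2}\diag(\alpha)R^{1/2}}\nF\Lambda$ and
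\[
\Psi=\sum_{a,b}\alpha_a\alpha_b(Y_a^\top Y_b-\E Y_a^\top Y_b)(Y_a'^\top Y'_b-\E Y_a'^\top Y'_b).
\]
Then $\big\|\Psi-\nF M^2\big\|_{L^2}\le C\rho(\rho+\nF M)$.
\end{Lem}

\begin{proof}
The matrices with rows $Y_a^\top$ and $Y_a'^\top$ can be written as $R^{1/2}\xi\Lambda^{1/2}$ and $R^{1/2}\xi'\Lambda^{1/2}$, where each of the Gaussian arrays $\xi,\xi'$ has covariance $\preceq I$. Change orthonormal bases so that $R^{1/2}\diag(\alpha)R^{1/2}=\diag(\omega_a)$ and $\Lambda=\diag(l_i)$. The matrix $K_{ai,bj}=\E\xi_{ai}\xi'_{bj}$ has spectral norm at most one. In terms of Wick products,
\[
\Psi=\sum_{a,b,i,j}\omega_a\omega_bl_il_j\,\wick{\xi_{ai}\xi_{bi}}\ \wick{\xi'_{aj}\xi'_{bj}},\qquad M_{ij}=\sqrt{l_il_j}\sum_a\omega_aK_{ai,aj}.
\]
The product formula \citep[Chapter 3]{Janson} gives
\begin{align*}
\Psi-\nF M^2={}&\sum\omega_a\omega_bl_il_j\,\wick{\xi_{ai}\xi_{bi}\xi'_{aj}\xi'_{bj}}
+2\sum\omega_a\omega_bl_il_jK_{ai,bj}\,\wick{\xi_{bi}\xi'_{aj}}\\
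&+2\sum\omega_b\sqrt{l_il_j}\,M_{ij}\,\wick{\xi_{bi}\xi'_{bj}}
+\sum\omega_a\omega_bl_il_jK_{ai,bj}K_{bi,aj}.
\end{align*}
The vector $(\xi,\xi')$ has covariance $\preceq2I$. So each Wick sum has $L^2$ norm at most $C$ times the Euclidean norm of its coefficients. These three norms are at most $\rho^2$, $\rho^2$ and $\rho\nF M$. By the symmetry in $a$ and $b$, the last sum is bounded in absolute value by
\[
\sum|\omega_a\omega_b|l_il_jK_{ai,bj}^2\le\tfrac12\sum(\omega_a^2l_i^2+\omega_b^2l_j^2)K_{ai,bj}^2\le\rho^2.\qedhere
\]
\end{proof}

The next lemma explains formula \eqref{gstar}. The same function $u$ serves for the upper and the lower bound.

\begin{Lem}\label{L4}
Let $0\le\Delta<1/4$ and $\gamma>0$. There is a bounded continuous function $u$ on $\mathcal S$, harmonic in the interior of $\mathcal S\setminus I$, with $u=0$ on the line $x=0$ and $u=\kappa-\gamma/2$ on the line $x=L$, that has the following properties.
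\begin{itemize}
\item[(a)] If $\Delta>0$ and $\gamma<\gamma^*$, then $u<-\gamma/2$ on $I$. Moreover, $u>0$ on the boundary of a rectangle $\mathcal R=[x',x'']\times[-y',y']$ with $x_0<x'<x_1$ and $1/2<x''<L$, where $x''$ can be taken arbitrarily close to $L$.
\item[(b)] If $\gamma>\gamma^*$, then $u\ge-\gamma/2$ on $I$. If $\zeta_0>0$, then $u(\zeta_0)<0$. If $\zeta_0\le0$, then $u(\zeta)\le-cx$ for $\zeta\in\mathcal S$ near $0$.
\end{itemize}
\end{Lem}

\begin{proof}
For $\Delta=0$ take $u=(\kappa-\gamma/2)x/L$. Now let $\Delta>0$. The function $g(\zeta)=\{1-\cos(\pi\zeta/L)\}/2$ maps the line $x=0$ into $(-\infty,0]$, the line $x=L$ into $[1,\infty)$, and $[0,L]$ increasingly onto $[0,1]$. It maps the upper half of the open strip into the upper half-plane. Define
\[
\varphi=\frac{g-\tau}{\sqrt{\{g-g(x_1)\}\{g-g(1/2)\}}},
\]
where the root is analytic in $g$ off $[g(x_1),g(1/2)]$ and asymptotic to $g$ at infinity. Then $\varphi$ is analytic on $\mathcal S\setminus I$, with integrable singularities at the ends of $I$. It is real on both boundary lines and purely imaginary on both sides of $I$. It equals $-(g-\tau)\varrho$ on $[0,x_1)$, and it tends to $1$ uniformly as $|y|\to\infty$. Consequently
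\[
u^*(\zeta)=\frac\kappa{J+L}\operatorname{Re}\int_0^\zeta\varphi
\]
is single valued, harmonic off $I$, continuous on $\mathcal S$, even in $y$, and constant on $I$ and on each boundary line. It vanishes on $x=0$. Integrating horizontally from that line shows that $u^*\to\kappa x/(J+L)$ uniformly as $|y|\to\infty$. Hence $u^*$ is bounded and equals $\kappa L/(J+L)=\kappa-\gamma^*/2$ on $x=L$. The choice of $\tau$ gives $u^*(x_0)=0$, and so $u^*=-\kappa J/(J+L)=-\gamma^*/2$ on $I$.

We need two further facts. First, if $x_0=0$, then $\varphi=O(|\zeta|^2)$ near $0$, so that $u^*=O(x|\zeta|^2)$ there. Second, $u^*$ increases with $|y|$. Indeed, $\tau<g(x_1)<g(1/2)$. Thus, when $\operatorname{Im}g>0$, the argument of $g-\tau$ is smaller than those of $g-g(x_1)$ and $g-g(1/2)$. Then $\arg\varphi\in(-\pi,0)$, and $\partial u^*/\partial y$, a positive multiple of $-\operatorname{Im}\varphi$, is positive.

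Put $u=u^*+(\gamma^*-\gamma)x/(2L)$. The boundary values, the inequalities on $I$ and the rest of (b) follow at once. In case (a), we have $u(x')>0$ for $x'$ slightly larger than $x_0$, and $u(x'')>0$ for $x''$ near $L$. By monotonicity in $|y|$, $u>0$ on both vertical lines through these points. By the limit as $|y|\to\infty$, $u>0$ on the horizontal sides when $y'$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Apply Lemma \ref{L2}(a) and (b) with $Y=Y'=\sqrt n\,\bar\epsilon_n$ and with sines and cosines for $f$. The characteristic function of $(T_n-\theta_n)/\sigma_n$ then differs by $o(1)$, at each point, from its value under normal innovations. That value is the characteristic function of $\mathcal W_n$. Both sequences are tight, so the L\'evy distance tends to zero.

The cumulant of $\mathcal W_n$ of order $k\ge2$ is $2^{k-1}(k-1)!\,\sigma_n^{-k}\sum_i\lambda_i^k$. All moments of $\mathcal W_n$ are therefore bounded. The limit is $N(0,1)$ exactly when the cumulants of order $k\ge3$ tend to zero, which is equivalent to \eqref{spec}. \qed

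\subsection{Proof of Theorem \ref{th2}}

Part 1 shows that the minimum of $\cE_n$ is small. Parts 2 and 3 prove the two statements in \eqref{cons}, and Part 4 deduces the rest.

\subsubsection{Part 1}

\begin{Lem}\label{L5}
Under Assumption 3, $\min_w\cE_n(w)=O(n^{-\eta})$.
\end{Lem}

\begin{proof}
Increasing $p$ or $s_+$ increases $\cE_n$. So we may replace $\sqrt p$ by $n^{\gamma/2}$, at the cost of a constant factor. Since $\gamma^*\to2\kappa$ as $\Delta\to0$, we may also assume that $\Delta>0$.

\medskip\noindent\textbf{Step 1: duality.} Write each norm in $\cE_n$ as a maximum over the dual ball, and apply the minimax theorem. This shows that $\min\cE_n$ is the supremum of $\nu(\R)$ over the signed measures $\nu$ on $[s_-,s_+]\cup\{-1\}$ that satisfy
\begin{gather*}
|\nu|([s_-,s_+])\le n^{\gamma/2},\qquad|\nu|(\{-1\})\le n^{\gamma/2-1-s_-},\\
\Big|\int\beta(s)(h/n)^sd\nu\Big|\le(h/n)^{s_-}\{(h/n)^{1/2}+n^{\gamma/2}h^{-\kappa}\},\qquad h=1,\dots,N.
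\end{gather*}
Fix such a $\nu$. Let $\tilde\nu$ be the image of $\beta(s)(n/N)^\zeta d\nu(s)$ under $s\mapsto\zeta$. It is supported on $I\cup\{\zeta_1\}$, and
\[
\nu(\R)=\int\psi\,d\tilde\nu,\qquad\psi(\zeta)=\frac{(n/N)^{-\zeta}}{\beta(s_-+1/2-\zeta)} .
\]
All poles of $\psi$ have real part $\zeta_0\le x_0$. Put $m(t)=\int e^{t\zeta}d\tilde\nu(\zeta)$. The last constraint gives
\begin{equation}\label{mb}
|m(t)|\le C(1+n^{\gamma/2-\kappa}e^{Lt})
\end{equation}
at the points $t=\log(N/h)$, $h=1,\dots,N$. At such a point, the atom at $\zeta_1$ contributes at most $Cn^{\gamma/2}(n/h)^{1/2}h^{-1-s_-}$ to $m$. If $\zeta_1\ge L$, that is, if $1+s_-\ge\kappa$, we delete the atom. This preserves \eqref{mb} and changes $\nu(\R)$ by at most $n^{\gamma/2-\kappa}$, a negative power of $n$. From now on the support of $\tilde\nu$ lies in the open strip.

\medskip\noindent\textbf{Step 2: splitting the Cauchy transform.} Let $r=\lceil\kappa\rceil$. The $r$th derivative of $h\mapsto m(\log(N/h))$ on $[1,N]$ is at most $Cn^{\gamma/2}(n/h)^{1/2}h^{-r}$ in absolute value. This is at most $Cn^{\gamma/2-\kappa}(N/h)^L$. Lagrange interpolation at $r$ consecutive integers near $h$ therefore extends \eqref{mb} to all $t\in[0,\log N]$, with a larger $C$. The bounds on the mass of $\nu$ also give
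\[
\int_{\log N}^\infty|m(t)|e^{-Lt}dt\le Cn^{\gamma/2-\kappa}.
\]
Let $m_1$ be $m$ truncated at the levels $\pm C$, with $C$ from \eqref{mb}. Define
\[
H(\zeta)=\int\frac{d\tilde\nu(z)}{\zeta-z},\qquad H_1(\zeta)=\int_0^{\log N}m_1(t)e^{-t\zeta}dt,\qquad H_2=H-H_1 .
\]
The function $H_1$ is entire, and $|H_1|\le C\log n$ on $\mathcal S$. On the line $x=L$ we have $H(\zeta)=\int_0^\infty m(t)e^{-t\zeta}dt$. Hence $|H_2|\le Cn^{\gamma/2-\kappa}\log n$ on that line.

\medskip\noindent\textbf{Step 3: the maximum principle.} Take $u$ and $\mathcal R$ from Lemma \ref{L4}(a), with $x''>\zeta_1$ if $\zeta_1<L$. Let $U$ be a small fixed neighborhood of $I$ on whose closure $u\le-\gamma/2$. Let $H^*<\infty$ be the supremum of $|H|$ on the line $x=0$. Then $|H_2|\le H^*+C\log n$ on that line, and $|H_2|\le Cn^{\gamma/2}$ on $\partial U$. The function
\[
\log\Big|H_2(\zeta)\frac{\zeta-\zeta_1}{\zeta+\zeta_1}\Big|+u(\zeta)\log n
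\]
is subharmonic and bounded above on $\mathcal S\setminus U$, because the fraction removes the possible pole at $\zeta_1$. On the boundary it is at most $\log\{C(H^*+\log n)\}$, and so the same bound holds inside. The curve $\partial\mathcal R$ avoids $\zeta_1$, and $u\ge2\eta>0$ on it. Thus
\[
|H_2|\le C(H^*+\log n)n^{-2\eta}\quad\text{on }\partial\mathcal R .
\]
For $f$ analytic near $\mathcal R$, Cauchy's formula gives
\[
\int f\,d\tilde\nu=\frac1{2\pi i}\oint_{\partial\mathcal R}fH=\frac1{2\pi i}\oint_{\partial\mathcal R}fH_2 .
\]
Taking $f(z)=1/(\zeta-z)$ with $\operatorname{Re}\zeta=0$ yields $H^*\le C(H^*+\log n)n^{-2\eta}$. So $H^*\le1$ for large $n$. Taking $f=\psi$ then yields $|\nu(\R)|\le Cn^{-2\eta}\log n$, uniformly in $\nu$.
\end{proof}

\subsubsection{Part 2}

We have $\E D_h=4\tr\Omega_h-2\tr\Omega_{2h}$. By Assumption 2(i) and \eqref{order},
\begin{align*}
\theta_n-\E\hat\theta_n={}&\sum_jn^{s_j}\tr(G_j)\phi_w(s_j)+\frac{c_0}n\phi_w(-1)\\
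&+O\Big(n^{-\kappa}+\sum_h|w_h|h^{-\kappa}(h/n)^{s_-}\Big)\tr\Lambda_n .
\end{align*}
Lemma \ref{L1} and \eqref{order} give $|c_0|/n\le Cn^{-1-s_-}\tr\Lambda_n$ and
\[
\Var(\hat\theta_n)^{1/2}\le C\sum_h|w_h|(h/n)^{s_-+1/2}\nF{\Lambda_n}.
\]
Since $\tr\Lambda_n\le\sqrt p\,\nF{\Lambda_n}$, it follows that
\[
\|\hat\theta_n-\theta_n\|_{L^2}\le C\{\cE_n(w)+\sqrt p\,n^{-\kappa}\}\nF{\Lambda_n}.
\]
By Lemma \ref{L5} and $\gamma<2\kappa$, this is $O(n^{-\eta}\sigma_n)$.

\subsubsection{Part 3}

\noindent\textbf{Step 1: $\cE'_n(v)\to0$.} As $\Delta<1/4$, we can choose $r$ with $2^{-s_--1/2}<r<2^{-s_+}$. The disc $|z|\le r$ and the interval $[2^{-s_+},2^{-s_-}]$ are disjoint, and their union has connected complement. Fix $\varepsilon>0$. By Runge's theorem there is a polynomial $\sum_ic_iz^i$ that is within $\varepsilon$ of $0$ on the disc, and within $\varepsilon$ of $z^{-2}(4-2/z)^{-1}$ on the interval. We may take its coefficients real. Cauchy's estimate gives $|c_i|\le\varepsilon r^{-i}$. Put the weight $c_i$ at $h=\lfloor n2^{-i-2}\rfloor$, and note that $\beta(s)=4-2/z$ for $z=2^{-s}$. These weights are admissible for large $n$, and they show that $\limsup\cE_n'(v)\le C\varepsilon$. Hence $\cE_n':=\cE'_n(v)\to0$. By the restriction on the support, $\sum_h|v_h|\le C\log^2n$.

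\medskip\noindent\textbf{Step 2: the leading terms.} Rescale the data so that $\nF{\Lambda_n}=1$, and put $M_\ell=\sum_hv_h\Cov(V_{h,t},V_{h,t+\ell})$. By Assumption 2(ii),
\[
M_0=\sum_hv_h(4\Omega_h-2\Omega_{2h})=\Lambda_n-\sum_j\phi_v(s_j)n^{s_j}G_j+O(n^{-c})
\]
in Frobenius norm. Since $\tr(G_jG_k)\ge0$, the last sum has norm at most $\max_j|\phi_v(s_j)|$. Together with Lemma \ref{L1} and Minkowski's inequality, this gives
\begin{equation}\label{Mb}
\nF{M_0}\to1,\qquad\Big(\frac1N\sum_{\ell=1}^N\nF{M_\ell}^2\Big)^{1/2}\le C\cE'_n\to0 .
\end{equation}

\medskip\noindent\textbf{Step 3: the fluctuations.} For $a=(h,t)$ with $n/\log n\le h\le N$ and $1\le t\le N$, put $\alpha_a=v_h/N$ and $Y_a^\ell=V_{h,t+\ell}$. Define
\[
Q^\ell_{ab}=Y_a^{\ell\top}Y_b^\ell-\E Y_a^{\ell\top}Y_b^\ell,\qquad\Psi_{\ell\ell'}=\sum_{a,b}\alpha_a\alpha_bQ_{ab}^\ell Q_{ab}^{\ell'} .
\]
The subtracted expectation does not depend on $\ell$. Therefore
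\begin{equation}\label{sig}
\hat\sigma_n^2=\frac1N\sum_{\ell=1}^N(\Psi_{00}+\Psi_{\ell\ell}-2\Psi_{0\ell}).
\end{equation}
By \eqref{order}, each family $(Y^\ell_a)_a$ has covariance $\preceq R\otimes\Lambda_n$. Here $R$ is the covariance matrix obtained by applying the same filters to a scalar series with spectral density $C_0e(n\lambda)$. Let $R_h$ be its diagonal block at scale $h$. Since $e(n\lambda)\le(h/n)^{s_-}e(h\lambda)$, the Parseval calculation of Lemma \ref{L1} gives $\nF{R_h}^2\le CNh(h/n)^{2s_-}$. Hence
\[
\nF{R^{1/2}\diag(\alpha)R^{1/2}}\le\sum_h\frac{|v_h|}N\nF{R_h}\le C\cE_n' .
\]
Lemma \ref{L3} now bounds the $L^2$ norm of $\Psi^G_{\ell\ell'}-\nF{M_{\ell'-\ell}}^2$ by $C\cE_n'(\cE_n'+\nF{M_{\ell'-\ell}})$.

Let $\Psi^\circ$ be $\Psi$ with every $Q$ replaced by $Q^\circ$, and recall that $\sum_a|\alpha_a|\le C\log^2n$. By Lemma \ref{L2}(a), $\|\Psi-\Psi^\circ\|_{L^1}$ and $\|\Psi^G-\Psi^{\circ G}\|_{L^2}$ are $O(n^{-c})$. The variables $\Psi^\circ$ and $\Psi^{\circ G}$ have the same mean. By Lemma \ref{L2}(c), their second moments differ by $O(n^{-c})$. So, uniformly in $\ell$ and $\ell'$,
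\[
\E\big|\Psi_{\ell\ell'}-\nF{M_{\ell'-\ell}}^2\big|\le C\cE_n'(\cE'_n+\nF{M_{\ell'-\ell}})+Cn^{-c}.
\]
With \eqref{Mb} and \eqref{sig}, this gives $\E|\hat\sigma_n^2-2|\to0$. Since $\sigma_n^2\to2$ after the rescaling, \eqref{cons} is proved.

\subsubsection{Part 4}

The statements under $H_0$ follow from \eqref{cons} and Theorem \ref{th1}. For general $\mu$, put $\vartheta_n=n\|\mu\|^2/\sigma_n$. Then
\[
\frac{T_n-\theta_n}{\sigma_n}=\frac{n\|\bar\epsilon_n\|^2-\theta_n}{\sigma_n}+\vartheta_n+\frac{2n\mu^\top\bar\epsilon_n}{\sigma_n}.
\]
The last term has variance at most $4\vartheta_n\|\Omega_n\|_2/\sigma_n$, which is $o(\vartheta_n)$ under \eqref{spec}. The estimators do not depend on $\mu$. The power formula therefore holds along every subsequence on which $\vartheta_n$ converges in $[0,\infty]$, and hence uniformly. \qed

\subsection{Proof of Theorem \ref{th3}}

If $\Delta\ge1/4$, decrease $d_+$ until $\Delta$ is slightly below $1/4$ and $\gamma^*<\gamma$. This only shrinks the class, so we assume $\Delta<1/4$.

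For complex $s$, let $q_s(k)=|k|^{1+s}$ for integers $k\ne0$, and let $q_s(0)=0$. Put
\[
r_s(k)=\tfrac12\{q_s(k+1)-2q_s(k)+q_s(k-1)\},\qquad R_s=n^{-s}\big(r_s(i-j)\big)_{i,j\le n}.
\]
Then $\sum_{i,j\le h}r_s(i-j)=h^{1+s}$, and $R_s$ is entire in $s$. For $s\in[s_-,s_+]$, $r_s$ is the autocovariance of fractional Gaussian noise. Its spectral density lies between two constant multiples of $|\lambda|^{-s}$, uniformly in $s$ \citep[Chapter 2]{PT}. At $s=1$ we have $R_1=\mathbf 1\mathbf 1^\top/n$, which is the covariance of a random constant. We shall imitate $R_1$ by admissible covariances. Put $\|A\|_*=\nF{R_{s_-}^{-1/2}AR_{s_-}^{-1/2}}$.

\subsubsection{Part 1}

\begin{Lem}\label{L6}
(a) If $\operatorname{Re}s=s_--\kappa$, then $r_s$ is the Fourier sequence of an even function $f_s$ with $|f_s(\lambda)|\le C(1+|s|)^5|\lambda|^{-s_-}$.

(b) If $s_-+1/2\le\operatorname{Re}s\le2$, then $\|R_s\|_*\le C(1+|s|)^5\log n$.
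\end{Lem}

\begin{proof}
Take a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{j\ge0}\chi(t/2^j)=1$ for $t\ge1$. The second difference of $q_s(k)\chi(|k|/2^j)/2$ is the Fourier sequence of
\[
f_{s,j}(\lambda)=-2(1-\cos\lambda)\sum_{k\ge1}k^{1+s}\chi(k/2^j)\cos k\lambda .
\]
For $\operatorname{Re}s$ in a bounded set, five summations by parts give
\[
|f_{s,j}(\lambda)|\le C(1+|s|)^5\lambda^22^{j(2+\operatorname{Re}s)}(1+2^j|\lambda|)^{-5}.
\]
For (a), bound $\operatorname{Re}s$ by $s_-$ and sum over $j\ge0$. The series converges in $L^1$ by dominated convergence.

For (b), only the terms with $2^j\le2n$ affect $R_s$. So $R_s$ is the Toeplitz matrix of $\tilde f=n^{-s}\sum_{2^j\le2n}f_{s,j}$, and
\[
|\tilde f(\lambda)|\le C(1+|s|)^5(1+n|\lambda|)^{-s_--1/2}.
\]
Let $f\asymp|n\lambda|^{-s_-}$ be the spectral density corresponding to $R_{s_-}$. Let $P_1,\dots,P_n$ be an orthonormal basis, in $L^2(f\,d\lambda/2\pi)$, of the polynomials in $e^{i\lambda}$ of degree less than $n$. Any such polynomial is reproduced by convolution with the Dirichlet kernel. By the Cauchy--Schwarz inequality and $|s_-|<1$,
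\[
\sum_i|P_i(\lambda)|^2=\sup_{\|P\|=1}|P(\lambda)|^2\le C\int_0^\pi\frac{n^2(nt)^{s_-}\,dt}{(1+n|t-|\lambda||)^2}\le Cn(1+n|\lambda|)^{s_-}.
\]
Bessel's inequality now gives
\[
\|R_s\|_*^2=\sum_{i,k}\big|\langle(\tilde f/f)P_i,P_k\rangle\big|^2\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\tilde f|^2}f\sum_i|P_i|^2\,d\lambda\le C(1+|s|)^{10}\log n.\qedhere
\]
\end{proof}

\subsubsection{Part 2}

Let $\mathcal A$ be the convex hull of the matrices $\pm R_s$ with $s\in[s_-,s_+]$. Let $\mathcal B$ be the convex hull of the real and imaginary parts of $\pm e^{s^2}n^{-\kappa}R_s$ with $\operatorname{Re}s=s_--\kappa$. In the space of real symmetric matrices, put
\[
\mathcal K=\sqrt p\,(\mathcal A+\mathcal B)+\{H:\|H\|_*<1\}.
\]

\begin{Lem}\label{L7}
There is $\eta>0$ such that $n^{2\eta}R_1\in\mathcal K$ for all large $n$.
\end{Lem}

\begin{proof}
The set $\mathcal K$ is open, convex and symmetric. If it does not contain $n^{2\eta}R_1$, there is a linear functional $\mathcal L$ with $|\mathcal L|\le1$ on $\mathcal K$ and $\mathcal L(R_1)\ge n^{-2\eta}$. Extend $\mathcal L$ to complex matrices by linearity, and put $\Theta(\zeta)=e^{s^2}\mathcal L(R_s)$. This function is entire and bounded on vertical strips, and $\Theta(\zeta_0)\ge n^{-2\eta}$. By Lemma \ref{L6}(b), the definitions of $\mathcal A$ and $\mathcal B$, and $p\ge n^\gamma$,
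\[
|\Theta|\le\begin{cases}C\log n&\text{for }\zeta_0-1\le x\le0,\\ Cn^{-\gamma/2}&\text{on }I,\\ Cn^{\kappa-\gamma/2}&\text{for }x=L.\end{cases}
\]
Take $u$ from Lemma \ref{L4}(b). The maximum principle for $\log|\Theta|-u\log n$ on $\mathcal S\setminus I$ gives $|\Theta|\le Cn^u\log n$ on $\mathcal S$.

If $\zeta_0>0$, then $u(\zeta_0)<0$, and so $|\Theta(\zeta_0)|\le Cn^{-c}\log n$. If $\zeta_0\le0$, consider the rectangle $[\zeta_0-1,r]\times[-r,r]$ for a small fixed $r>0$. On it $|\Theta|\le C\log n$, and on its right side $|\Theta|\le Cn^{-cr}\log n$. That side has positive harmonic measure from the interior point $\zeta_0$. So again $|\Theta(\zeta_0)|\le Cn^{-c}\log n$, with a new $c>0$. In both cases $c$ does not depend on $\eta$, and any $\eta<c/2$ gives a contradiction for large $n$.
\end{proof}

\subsubsection{Part 3}

By Lemma \ref{L7},
\[
n^{2\eta}R_1=\sqrt p\,(A^+-A^-+B)+H .
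\]
Here $B\in\mathcal B$ and $\|H\|_*<1$. Each of $A^\pm$ has the form $\sum_j\alpha_jR_{s_j}$, a finite sum with $s_j\in[s_-,s_+]$, $\alpha_j>0$ and $\sum_j\alpha_j\le1$. Put
\[
\Sigma_0=R_{s_-}+n^{-\eta}(A^++B),\qquad\Sigma_1=R_{s_-}+n^{-\eta}A^- .
\]
Extend these Toeplitz matrices to all lags by the same combinations of the sequences $r_s$. By Lemma \ref{L6}(a), the spectral function of $B$ is at most $C|n\lambda|^{-s_-}$ in absolute value. For large $n$, both spectral densities are therefore positive, and $\Sigma_0\succeq R_{s_-}/2$.

Let $\epsilon^{(0)}$ and $\epsilon^{(1)}$ consist of $p$ independent Gaussian series with these two spectral densities. Assumption 1 holds, with the Fourier coefficients of the square root of the density as the filter. For each series take
\[
\Lambda_x=\Big\{(x/n)^{s_-}+n^{-\eta}\sum_j\alpha_j(x/n)^{s_j}\Big\}I_p,\qquad c_0=0,
\]
with the coefficients of $A^+$ or $A^-$, respectively. The only other contribution to $\Omega_h$ comes from $B$. It is a multiple of $I_p$ of size at most $Cn^{-\eta}(h/n)^{s_-}h^{-\kappa}$. So Assumption 2 holds with $\delta=\kappa$, and $\Omega_n=\{1+o(1)\}I_p$.

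Draw $\mu\sim N(0,n^{\eta-1}p^{-1/2}I_p)$ independently of $\epsilon^{(1)}$. Then $n\|\mu\|^2\ge n^{\eta/2}\sqrt p$ with probability tending to one. The $p$ coordinate series of $\mu+\epsilon^{(1)}$ are independent and centered Gaussian, with covariance matrix
\[
\Sigma_1+n^\eta p^{-1/2}R_1=\Sigma_0+n^{-\eta}p^{-1/2}H .
\]
Since $\nF{\Sigma_0^{-1/2}H\Sigma_0^{-1/2}}\le2$, the Kullback--Leibler divergence between the samples from $\mu+\epsilon^{(1)}$ and from $\epsilon^{(0)}$ is at most $Cp\cdot n^{-2\eta}/p\to0$. By Pinsker's inequality, the average power of any test over $\mu$ exceeds its rejection probability under $\epsilon^{(0)}$ by at most $o(1)$. This proves the theorem, with $\eta/2$ in place of $\eta$. \qed

\subsection{Proof of Theorem \ref{th4}}

Here $\Lambda_h=h^{2d}\Lambda_1$, and we may apply Lemma \ref{L1} with $d_-=d_+=d$. Its constants are uniform over $|d|\le\bar d$. Together with Assumption 2(i), it gives
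\[
D_h=\beta(2d)h^{2d}\tr(\Lambda_1)\{1+o_p(1)\}
\]
whenever $h\to\infty$ and $h/n\to0$. Hence $\hat d-d\to0$ in probability, and the selected interval contains $d$ with probability tending to one. There is a fixed finite number of candidate intervals, and \eqref{cons} holds for each one that contains $d$. So \eqref{cons} holds for the selected interval. The remaining conclusions follow as in Part 4 of the proof of Theorem \ref{th2}. \qed

\end{document}
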